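\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\Ag}{\mathrm{N}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Ac}{\mathrm{Ac}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\stt}{\mathsf{st}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\nxt}{\mathsf{next}}

\begin{document}

\begin{frontmatter}

\title{Temporal Equilibrium Analysis without Determinisation:\\
A Short Proof for Multi-Player LTL Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
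\emph{Rational verification} asks what a multi-agent system does when its
agents play an equilibrium. Gutierrez, Najib, Perelli, and Wooldridge study it
for finite concurrent games with goals in Linear Temporal Logic (\LTL) and
deterministic finite-state strategies that observe all actions. They show that
Nash equilibria of these games can be detected, checked against an \LTL\
property, and synthesised in doubly exponential time, and in time polynomial in
the game structure when the players and formulae are fixed. Their proof depends
on the determinisation of B\"uchi automata, on the theory of parity games, and
on emptiness testing for Streett automata. We give a short proof that needs
none of the three. The only result it imports is the translation of \LTL\ into
nondeterministic B\"uchi automata. Its main step shrinks an arbitrary
equilibrium directly, by keeping one lexicographically least representative of
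each order pattern of a vector of counters. One greatest fixpoint computation
then finds an equilibrium if there is one. We also recover their
characterisation of equilibria by punishments.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A model checker examines every computation of a system. When the components of
the system are agents with goals of their own, many of these computations are
of little interest, since some agent would have done better by acting
differently. It is then natural to view the system as a multi-player game and
to examine only the computations that its Nash equilibria produce.

\paragraph*{Synthesis and Rational Verification}
Three tasks arise: to decide whether an equilibrium exists, to decide whether a
temporal property holds in some or in all equilibria, and to construct
equilibrium strategies. The main result of Gutierrez, Najib, Perelli, and
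Wooldridge~\cite{GNPW20} solves all three for concurrent games with \LTL\
goals. The running time is polynomial in the number of states, exponential in
the number of players, and doubly exponential in the lengths of the formulae,
in each case with the other parameters fixed. Known lower bounds make the
double exponential unavoidable~\cite{FKL10,GHW15}.

The proof in~\cite{GNPW20} turns each goal into a deterministic parity
automaton, solves a parity game for each player, and tests a Streett automaton
for emptiness for each possible set of winners. Most of its difficulty lies in
two theorems that it cites: Safra-style
determinisation~\cite{Safra88,Piterman07} and the memoryless determinacy of
parity games~\cite{EJ91,Zielonka98}. Every other proof that we know relies on
theorems of these two kinds. This includes the ``Safraless''
methods~\cite{KV05,SF07,FJR09}, whose algorithms avoid determinisation but
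whose completeness proofs use it.

\paragraph*{Our Approach}
We prove the result without either theorem. A strategy profile is an
equilibrium exactly when certain nondeterministic B\"uchi automata, which we
call \emph{monitors}, have no accepting run against it. Each memory state of
the profile has a vector of \emph{ranks}, which count the accepting states that
the monitors can still visit. If the finite ranks are known to be small, an
equilibrium can be found by listing all small vectors and deleting those that
are locally inconsistent. This much is familiar from bounded
synthesis~\cite{SF07,FJR09}.

The difficulty is to show that small ranks suffice, and our contribution is a
direct proof of this (Lemma~\ref{lem:shrink}). We list the ranks by age, and
whenever two lists have the same order pattern we use the lexicographically
smaller one. Two paragraphs about a single cycle show that this creates no
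accepting run. The proof of the main theorem then needs no punishment regions
and no enumeration of winners.

\paragraph*{Context}
The model is that of~\cite{GNPW20}. Games are finite, concurrent, and
deterministic, and strategies are deterministic finite-state machines that see
every action played. Our subject is the mathematical result of that paper. We
do not claim that our procedure competes in practice with its tool,
\textsf{EVE}.

\paragraph*{Structure of the paper}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main}
  states the main theorem.
\item Sections~\ref{sec:monitors}, \ref{sec:shrink}, and~\ref{sec:compute}
  contain its complete proof.
\item Section~\ref{sec:punish} is a supplement. It recovers the
  characterisation of equilibria in~\cite{GNPW20} and sharpens the running
  time.
\item Section~\ref{sec:conc} compares the proof with earlier ones and credits
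  the ideas that it borrows.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{\bf Games}
An \emph{\LTL\ game} is a tuple
\[
\G=(\Ag,(\Ac_i)_{i\in\Ag},\St,s_0,\tr,\lambda,(\gamma_i)_{i\in\Ag})
\]
with players $\Ag=\{1,\dots,n\}$, finite sets of actions $\Ac_i$, a finite set
of states $\St$, and an initial state $s_0$. In state $s$, each player $i$
picks an action from a non-empty set $\Ac_i(s)\subseteq\Ac_i$. The resulting
\emph{action profile} $a\in\Ac(s)=\prod_i\Ac_i(s)$ moves the game to
$\tr(s,a)$. An infinite sequence of available action profiles, called an
\emph{action profile run}, thus generates a \emph{path} $\pi\in\St^\omega$.
Formulae and automata read paths through the labelling
$\lambda:\St\to2^{\AP}$. The \emph{goal} of player $i$ is the \LTL\ formula
$\gamma_i$. We write $|\G|$ for the size of the game, with $\tr$ given as a
table.

\paragraph{\bf Nash equilibrium}
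A \emph{strategy} $\sigma_i$ is a deterministic finite-state machine that reads
the action profiles played so far and outputs an action available to $i$ in the
current state. A strategy profile $\vec\sigma=(\sigma_1,\dots,\sigma_n)$
generates one action profile run and one path $\pi(\vec\sigma)$, its
\emph{outcome}. Play starts in $s_0$ unless we name another state. The profile
is a \emph{Nash equilibrium} if, for every player $i$, either
$\pi(\vec\sigma)\models\gamma_i$ or no strategy $\sigma_i'$ gives
$\pi(\vec\sigma_{-i},\sigma_i')\models\gamma_i$. As usual, the subscript $-i$
omits the component of player $i$.

\paragraph{\bf Automata}
A nondeterministic B\"uchi automaton accepts an infinite word if some run on it
visits accepting states infinitely often. We import one result, the standard
tableau construction.

\begin{fact}[Vardi and Wolper~\cite{VW94}]
From an \LTL\ formula $\psi$ one can build, in time $2^{O(|\psi|)}$, a
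nondeterministic B\"uchi automaton $\B_\psi$ that has one initial state and
$2^{O(|\psi|)}$ states, reads valuations of the variables of $\psi$, and
accepts exactly the models of $\psi$.
\end{fact}

\section{A Decision Procedure using Counters}\label{sec:main}

We consider the following problems.
\begin{quote}
\emph{Given}: An \LTL\ game $\G$ and an \LTL\ formula $\varphi$.\\
\textsc{E-Nash}: Does the outcome of some Nash equilibrium satisfy $\varphi$?\\
\textsc{A-Nash}: Does the outcome of every Nash equilibrium satisfy $\varphi$?
\end{quote}
\textsc{Non-Emptiness}, the question whether $\G$ has a Nash equilibrium at
all, is \textsc{E-Nash} with $\varphi=\top$.

\begin{theorem}[Verification and synthesis~\cite{GNPW20}]\label{thm:main}
For \LTL\ games, \textsc{Non-Emptiness}, \textsc{E-Nash}, and \textsc{A-Nash}
can be decided in time
\[
|\G|^{O(1)}\cdot\bigl(|\St|\cdot m^m\bigr)^{O(m)},
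\qquad\text{where}\quad
m=2^{O(|\varphi|)}+\sum_{i\in\Ag}2^{O(|\gamma_i|)}.
\]
Within the same time one can construct a witnessing Nash equilibrium (for
\textsc{A-Nash}, a counterexample) whenever there is one.
\end{theorem}

Algorithm~\ref{alg:main} shows the procedure. Its terms are defined in the
sections indicated.

\begin{algorithm}[ht]
\textbf{Input:} An \LTL\ game $\G$ and an \LTL\ formula $\varphi$.\\
Build the monitors of $\G$ and $\varphi$ \tcc*{Section~\ref{sec:monitors}}
$Y\gets$ the set of all configurations \tcc*{Section~\ref{sec:compute}}
\While{some configuration in $Y$ is not supported by $Y$}{delete it from $Y$\;}
\Return ``Yes'' if $Y$ contains some $(s_0,f)$ with $f$ good, else ``No''\;
\caption{\textsc{E-Nash} by one greatest fixpoint}\label{alg:main}
\end{algorithm}

\paragraph{\bf Complexity}
The bound is doubly exponential overall. Taking one parameter at a time, it is
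polynomial in $|\St|$, exponential in $n$ (that is, $2^{n^{O(1)}}$), and doubly
exponential in the lengths of the formulae. This is the conclusion
of~\cite[Section~6]{GNPW20}. The explicit estimate displayed there differs from
ours by a logarithm in the exponent: for a fixed number of states and formulae
of bounded length, it is $2^{O(n^2)}$ where ours is $2^{O(n^2\log n)}$.
Corollary~\ref{cor:sharp} removes this difference and gives $2^{O(n)}$.

\section{From LTL to Monitors}\label{sec:monitors}

It is convenient to treat a strategy profile as one machine, which proposes an
action profile and then learns which one was really played.

\begin{definition}[Controllers]
A \emph{controller} is a finite set $X$ in which every $x\in X$ has a game
state $\stt(x)$, a proposal $\act(x)\in\Ac(\stt(x))$, and, for each
$b\in\Ac(\stt(x))$, a successor $\nxt(x,b)\in X$ whose game state is
$\tr(\stt(x),b)$.
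\end{definition}

Each $x\in X$ defines a strategy profile $\vec\sigma^x$ from $\stt(x)$: every
player runs a copy of the controller from $x$ and plays its own component of
each proposal. Conversely, every strategy profile behaves like some
$\vec\sigma^x$. Take for $X$ the tuples, consisting of a game state and the $n$
internal states, that can be reached by available action profiles.

\begin{definition}[Monitors]
For a formula $\psi$ and a set $D\subseteq\Ag$, the \emph{monitor}
$\Mon(\psi,D)$ has the states, initial state, and accepting states of
$\B_\psi$. For $a,b\in\Ac(s)$, it has a transition $q\xrightarrow{s,a,b}q'$ if
$\B_\psi$ can move from $q$ to $q'$ on $\lambda(s)$ and $a_i=b_i$ for all
$i\notin D$.
\end{definition}

Thus a monitor stops as soon as a player outside $D$ ignores a proposal. We use
the $2n+1$ monitors
\[
\Mon(\neg\varphi,\emptyset),\qquad
\Mon(\neg\gamma_i,\emptyset),\qquad
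\Mon(\gamma_i,\{i\})\qquad(i\in\Ag),
\]
and call their initial states $e$, $u_i$, and $d_i$, respectively. Let $Q$ be
the disjoint union of their sets of states, let $F\subseteq Q$ be the set of
accepting states, and let $m=|Q|$. A function $f:Q\to\mathbb{N}\cup\{\infty\}$
is \emph{good} if
\[
f(e)<\infty\qquad\text{and}\qquad
\min\{f(u_i),f(d_i)\}<\infty\quad\text{for every } i\in\Ag .
\]

\begin{definition}[Ranks]
The \emph{product graph} of a controller $X$ has vertex set $X\times Q$. It has
an edge labelled $b$ from $(x,q)$ to $(\nxt(x,b),q')$ whenever
$q\xrightarrow{\stt(x),\act(x),b}q'$. A vertex $(x,q)$ is \emph{accepting} if
$q\in F$, and a cycle is \emph{accepting} if it contains such a vertex. The
\emph{rank} $r_x(q)\in\mathbb{N}\cup\{\infty\}$ is the supremum, over all
finite walks from $(x,q)$, of the number of steps that start at an accepting
vertex.
\end{definition}

We write $[q\in F]$ for $1$ if $q\in F$ and for $0$ otherwise.

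\begin{lemma}\label{lem:rank}
Every edge $(x,q)\to(y,q')$ satisfies
\begin{equation}\label{eq:rank}
r_x(q)\ \ge\ r_y(q')+[q\in F].
\end{equation}
If an accepting cycle is reachable from $(x,q)$, then $r_x(q)=\infty$.
Otherwise, $r_x(q)\le m|X|$.
\end{lemma}

\begin{proof}
For~\eqref{eq:rank}, put the edge in front of each walk from $(y,q')$. A
reachable accepting cycle can be repeated at will. If there is none, no walk
from $(x,q)$ visits an accepting vertex twice.
\end{proof}

\begin{lemma}[Equilibria and ranks]\label{lem:nash}
Let $x$ be a state of a controller.
\begin{enumerate}
\item[(a)] For a state $q$ of $\Mon(\psi,D)$, we have $r_x(q)=\infty$ if and
  only if the players in $D$ have strategies that, together with
  $\vec\sigma^x$ for the others, produce from $\stt(x)$ an outcome that
  $\B_\psi$ accepts from $q$.
\item[(b)] If $\stt(x)=s_0$, then $\vec\sigma^x$ is a Nash equilibrium whose
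  outcome satisfies $\varphi$ if and only if $r_x$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An infinite walk from $(x,q)$ consists of an action profile run in which
the players outside $D$ follow $\vec\sigma^x$, and a run of $\B_\psi$ from $q$
on the generated path. An accepted outcome therefore makes the rank infinite.
Conversely, if the rank is infinite, Lemma~\ref{lem:rank} gives a walk that
reaches an accepting cycle and repeats it forever. Its labels are ultimately
periodic, so the players in $D$ can produce their part of them with
finite-state strategies, playing any available action off the walk.

(b) By (a), $r_x(e)$ is finite exactly when the outcome satisfies $\varphi$,
and $r_x(u_i)$ is finite exactly when it satisfies $\gamma_i$. Also, $r_x(d_i)$
is finite exactly when no strategy of $i$ achieves $\gamma_i$ against
$\vec\sigma^x_{-i}$.
\end{proof}

\section{Shrinking Nash Equilibria}\label{sec:shrink}

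By Lemma~\ref{lem:nash}, it matters only which ranks are finite. We now show
that a small controller can keep them finite. Put
\[
H=|\St|\cdot(m^2+1)^m .
\]

\begin{lemma}[Small controllers]\label{lem:shrink}
For every controller $X$ there is a controller $X'$ with at most $H$ states and
the following property. For each $x\in X$ there is $x'\in X'$ such that
$\stt(x')=\stt(x)$ and $r_{x'}$ is finite wherever $r_x$ is.
\end{lemma}

\begin{proof}
Let $V_x$ be the set of finite values of $r_x$. A \emph{record} is a pair
$(x,\ell)$, where $x\in X$ and $\ell$ lists the elements of $V_x$, once each,
in any order. Its \emph{pattern} consists of $\stt(x)$ and, for each $q\in Q$,
either the information that $r_x(q)=\infty$, or two positions: that of $r_x(q)$
in $\ell$, and that of $r_x(q)$ in the increasing listing of $V_x$. There are
at most $H$ patterns. Since every entry of $\ell$ is a rank,
\begin{quote}
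$(*)$\quad the pattern determines the length of $\ell$ and every comparison
among $\ell_1,\ell_2,\dots$, the ranks $r_x(q)$ for $q\in Q$, and $\infty$.
\end{quote}
For each pattern that occurs, choose a record of that pattern whose list is
lexicographically least, and call it the \emph{leader} of the pattern.

The states of $X'$ are the leaders. A leader $(x,\ell)$ has the game state and
the proposal of $x$. To find its successor on $b$, put $y=\nxt(x,b)$ and do the
following.
\begin{enumerate}
\item \emph{Round.} Replace each entry of $\ell$ by the largest element of
  $V_y$ that does not exceed it. Delete the entry if there is no such element,
  or if the result repeats an earlier result.
\item \emph{Extend.} Append the missing elements of $V_y$ in increasing order,
  which gives a record $(y,\ell')$.
\item \emph{Jump.} Move to the leader of the pattern of $(y,\ell')$.
\end{enumerate}
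For instance, if $V_y=\{2,3,8\}$, then $(5,1,4)$ is rounded to $(3)$ and
extended to $(3,2,8)$. For $x\in X$, let $x'$ be the leader of the pattern of
any record $(x,\ell)$.

Define the \emph{level} of a vertex $((x,\ell),q)$ of the product graph of $X'$
to be the old rank $r_x(q)$. If $r_x(q)$ is finite, then by $(*)$ so is the
level of $(x',q)$. By~\eqref{eq:rank} and $(*)$, so is the level of every
vertex reachable from it. By Lemma~\ref{lem:rank}, it remains to rule out an
accepting cycle with finite levels.

Suppose that $((x_t,\ell^t),q_t)$ is such a cycle, where $t$ is taken modulo
its length and $q_0\in F$. Let $\rho_t=r_{x_t}(q_t)$ be the level at time $t$.
Let $y_t$ be the state of $X$ reached in step $t$ before the jump, and let
$\rho'_t=r_{y_t}(q_{t+1})$. The jump turns $\rho'_t$ into $\rho_{t+1}$,
and~\eqref{eq:rank} gives
\[
\rho'_t\le\rho_t\quad\text{for all }t,\qquad\text{and}\qquad\rho'_0<\rho_0 .
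\]
Call a number $k\ge0$ \emph{stable} if every $\ell^t$ has at least $k$ entries
and no step of the cycle deletes any of the first $k$. Let $k$ be the largest
stable number. We shall find a larger one.

\emph{The first $k$ entries are constant and differ from $\rho_0$.}
None of the three operations increases the tuple of the first $k$ entries
lexicographically. As we are on a cycle, none of them changes it. Let $Z$ be
the set of these $k$ constant entries, and let $z\in Z\cup\{\infty\}$. By
$(*)$, jumps preserve comparisons with $z$. So $\rho_t<z$ implies
$\rho_{t+1}<z$, and hence $\rho_t<z$ holds for all $t$ or for none. If
$\rho_0=z$, then $\rho'_0<z$, so $\rho_1<z$, and so $\rho_0<z$, which is
absurd. Thus $\rho_0\notin Z$.

\emph{A larger number is stable.}
Let $z$ be the least element of $Z\cup\{\infty\}$ above $\rho_0$, so that
$\rho_t<z$ for all $t$. Let $p_t$ be the first position of $\ell^t$ whose entry
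lies in the interval $[\rho_t,z)$. It exists because $\rho_t$ is itself an
entry, and $p_0>k$ because $[\rho_0,z)$ contains no element of $Z$. Since
$\rho'_t\in V_{y_t}$ and $\rho'_t\le\rho_t$, step $t$ rounds the entry at $p_t$
to a number in $[\rho'_t,z)$. In the new list this number stands at a position
at most $p_t$, and strictly before $p_t$ if any of the first $p_t$ entries was
deleted. After the jump, the entry at that position lies in $[\rho_{t+1},z)$,
by $(*)$. Hence $p_{t+1}\le p_t$, with strict inequality if there was such a
deletion. As we are on a cycle, all the $p_t$ are equal and there is no such
deletion. So $p_0$ is stable, which contradicts the choice of $k$.
\end{proof}

\section{Computing Nash Equilibria}\label{sec:compute}

We can now confine the search to small ranks.

\begin{definition}
A \emph{configuration} is a pair $(s,f)$ with $s\in\St$ and
$f:Q\to\{0,\dots,mH\}\cup\{\infty\}$. It is \emph{supported} by a set $Y$ of
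configurations if there is $a\in\Ac(s)$ such that, for every $b\in\Ac(s)$,
some $(\tr(s,b),g)\in Y$ satisfies
\begin{equation}\label{eq:support}
f(q)\ \ge\ g(q')+[q\in F]
\qquad\text{for all transitions } q\xrightarrow{s,a,b}q' .
\end{equation}
The set $Y$ is \emph{closed} if it supports each of its members.
\end{definition}

Support is monotone in $Y$, so the loop of Algorithm~\ref{alg:main} never
deletes a member of a closed set. It therefore ends with the greatest closed
set, which we call $Y^*$.

\begin{lemma}\label{lem:fix}
\leavevmode
\begin{enumerate}
\item[(a)] The set $Y^*$ can be made into a controller in which
  $\stt(s,f)=s$ and $r_{(s,f)}\le f$.
\item[(b)] For every state $x$ of every controller, there is
  $(\stt(x),f)\in Y^*$ such that $f$ is finite wherever $r_x$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(s,f)$ propose a profile $a$ that witnesses its support, and let it
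move on $b$ to a corresponding $(\tr(s,b),g)$. By~\eqref{eq:support}, a walk
from $((s,f),q)$ has at most $f(q)$ steps that start at an accepting vertex.

(b) Take $X'$ and $x'$ from Lemma~\ref{lem:shrink}. By Lemma~\ref{lem:rank},
the pairs $(\stt(y),r_y)$ with $y\in X'$ are configurations, and
by~\eqref{eq:rank} they form a closed set. So $f=r_{x'}$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the outcome of some Nash equilibrium satisfies $\varphi$, then
Lemmas~\ref{lem:nash}(b) and~\ref{lem:fix}(b) give $(s_0,f)\in Y^*$ with $f$
good. Conversely, for any such configuration, Lemmas~\ref{lem:fix}(a)
and~\ref{lem:nash}(b) show that $\vec\sigma^{(s_0,f)}$ is a Nash equilibrium
whose outcome satisfies $\varphi$. So Algorithm~\ref{alg:main} decides
\textsc{E-Nash}, and $Y^*$ supplies the strategies. For \textsc{Non-Emptiness},
run it on $\top$. For \textsc{A-Nash}, run it on $\neg\varphi$ and negate the
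answer.

There are $C=|\St|\,(mH+2)^m=(|\St|\cdot m^m)^{O(m)}$ configurations, and hence
at most $C$ deletions. Each deletion, and finally the controller on $Y^*$, is
found by trying all choices of $(s,f)$, $a$, $b$, and $g$. This takes time
polynomial in $C$ and $|\G|$.
\end{proof}

\section{Characterising Nash Equilibria}\label{sec:punish}

On the way to Theorem~\ref{thm:main}, the authors of~\cite{GNPW20} characterise
the equilibria of games with parity goals. We did not need this
characterisation, but it has independent interest. We prove it here by their
argument, omitting its appeal to memoryless strategies, in a form that covers
parity goals and \LTL\ goals at once.

Let the goal of player $j$ be any set $\Gamma_j\subseteq\St^\omega$. Its
\emph{residual} after $w\in\St^*$ is $\{\pi:w\pi\in\Gamma_j\}$.

\begin{definition}[Punishments]
A state $s$ is \emph{punishing for $j$ after $w$} if the other players have
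strategies from $s$ against which no strategy of $j$ produces a path $\pi$ with
$w\pi\in\Gamma_j$. An action profile run $\eta$ from $s_0$, with path $\pi$, is
\emph{punishing-secure} for $j$ if $\tr(\pi_k,b)$ is punishing for $j$ after
$\pi_0\cdots\pi_k$ whenever $k\ge0$, $b\in\Ac(\pi_k)$, and
$b_{-j}=(\eta_k)_{-j}$.
\end{definition}

\begin{theorem}[Nash equilibrium characterisation]\label{thm:char}
Suppose that each goal has finitely many residuals. An action profile run
$\eta$ from $s_0$, with path $\pi$, is generated by a Nash equilibrium if and
only if it is ultimately periodic and is punishing-secure for every $j$ with
$\pi\notin\Gamma_j$.
\end{theorem}

\begin{proof}
Call $j$ a \emph{loser} if $\pi\notin\Gamma_j$. Suppose that an equilibrium
$\vec\sigma$ generates $\eta$. Then $\eta$ is ultimately periodic, because
strategies are finite-state. For a loser $j$ and $k,b$ as above, take the
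machines $\vec\sigma_{-j}$ in the states that they reach on
$\eta_0\cdots\eta_{k-1}b$. They punish $j$, since any successful reply to them,
preceded by $j$'s actions in this history, would be a profitable deviation.

Conversely, let all players follow $\eta$ while tracking the current state and
the residuals. If the first departure from $\eta$ is made by a single loser
$j$, the others switch to punishing strategies, fixed in advance for $j$, the
new state, and the current residual of $\Gamma_j$. In all other cases any
available actions will do. This takes finite memory. A loser fails whether or
not it departs from $\eta$, so the profile is an equilibrium.
\end{proof}

A parity goal is prefix-independent, so it is its own only residual and $w$
plays no role. In that case Theorem~\ref{thm:char} gives
\cite[Theorem~3]{GNPW20}. For \LTL\ goals, it lets us treat the players one at
a time.

\begin{corollary}\label{cor:sharp}
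Let $m_j$ be the number of states of $\B_{\gamma_j}$, let
$\mu=\max\{2,m_1,\dots,m_n\}$, and let $L=|\varphi|+\sum_j|\gamma_j|$. The
tasks of Theorem~\ref{thm:main} can be carried out in time polynomial in
\[
|\G|\cdot(|\St|\cdot\mu^\mu)^\mu\cdot2^{m_1+\dots+m_n+L}.
\]
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:rank}, \ref{lem:nash}(a), \ref{lem:shrink}, and~\ref{lem:fix}
hold for any collection of monitors. For each $j$, compute the greatest closed
set $Y^*_j$ for the single monitor $\Mon(\gamma_j,\{j\})$. The residual of
$j$'s goal after $w$ is determined by the set $S$ of states that
$\B_{\gamma_j}$ can reach on $w$. By Lemmas~\ref{lem:nash}(a)
and~\ref{lem:fix}, a state $s$ is punishing for $j$ after $w$ exactly when some
$(s,f)\in Y^*_j$ has $f$ finite on $S$. In that case we say that $(s,S)$
\emph{passes} for $j$, and $Y_j^*$ supplies the punishing strategies.

Form a graph on the tuples $(s,S_1,\dots,S_n)$, starting from
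$(s_0,\{d_1\},\dots,\{d_n\})$. Each $a\in\Ac(s)$ gives an edge to
$(\tr(s,a),S'_1,\dots,S'_n)$, where $S'_j$ is the set of successors of $S_j$ on
$\lambda(s)$. Label this edge with $\lambda(s)$. Add a fresh variable
$\mathit{ok}_j$ to the label if $(\tr(s,b),S'_j)$ passes for $j$ for every
$b\in\Ac(s)$ with $b_{-j}=a_{-j}$. By Theorem~\ref{thm:char}, \textsc{E-Nash}
holds exactly when some ultimately periodic walk from the start satisfies
\[
\theta=\varphi\wedge\bigwedge_{j\in\Ag}
\bigl(\gamma_j\vee\mathbf{G}\,\mathit{ok}_j\bigr).
\]
To test this, look for a reachable accepting cycle in the product of the graph
with $\B_\theta$, which has $|\St|\cdot2^{m_1+\dots+m_n+O(L)}$ vertices. The
proof of Theorem~\ref{thm:char}, with the sets $S_j$ standing for the
residuals, turns such a walk into an equilibrium. The other two problems reduce
to \textsc{E-Nash} as before.
\end{proof}

Up to constant factors in the exponents and a polynomial in $|\G|$, this bound
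is no larger than the explicit estimate of~\cite[Section~6]{GNPW20}.

\section{Concluding Remarks and Related Work}\label{sec:conc}

Beyond the tableau construction, the proof of Theorem~\ref{thm:main} uses the
pigeonhole principle, the fact that a non-increasing quantity is constant on a
cycle, and one deletion loop. The theorem itself was known, as were most of the
devices in the proof. We close by saying where they come from.

\paragraph{\bf Equilibrium analysis}
Doubly exponential procedures for equilibria with \LTL\ goals predate the
parity game method~\cite{FKL10,GHW15,KPV16}. They go through strategy logic,
tree automata, or reactive synthesis. Comparing a proposed action profile with
what is really played is the idea of the suspect game of Bouyer, Brenguier,
Markey, and Ummels~\cite{BBMU15} and of Brenguier's deviator
game~\cite{Brenguier16}. Our monitors are a version of the latter. The shortest
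earlier route to a doubly exponential bound that we can see is to form the
deviator game and cite the solution of zero-sum \LTL\ games~\cite{PR89}. That
citation, however, contains both determinisation and the solution of games with
Rabin or parity conditions.

The punishment argument of Section~\ref{sec:punish} is that
of~\cite{GHW15concur,GNPW20}, and goes back to trigger strategies in repeated
games. Thangasuthan, Najib, and Carlucho~\cite{TNC26} recently used a
nondeterministic B\"uchi automaton to search for the outcome, as we do in
Corollary~\ref{cor:sharp}. They still compute punishments for \LTL\ goals with
deterministic parity automata and parity games.

\paragraph{\bf Synthesis with counters}
Kupferman and Vardi~\cite{KV05} introduced synthesis from universal co-B\"uchi
automata, which is what our monitors become when their acceptance is
complemented. The ranks of Section~\ref{sec:monitors} and the safety fixpoint
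of Section~\ref{sec:compute} follow Schewe and Finkbeiner~\cite{SF07} and
Filiot, Jin, and Raskin~\cite{FJR09}. These methods need a bound on the size of
a solution. They obtain one, of the same order $2^{O(m\log m)}$ as the memory
in Lemma~\ref{lem:shrink}, by determinising the automaton and taking a
memoryless solution of the resulting game or tree automaton.
Lemma~\ref{lem:shrink} replaces both steps. We have not found its proof in the
literature.

\paragraph{\bf Automata and games}
That proof has two recognisable ancestors. Lists ordered by age occur in the
appearance records of Gurevich and Harrington~\cite{GH82} and in Piterman's
naming of the nodes of Safra trees~\cite{Piterman07}, and a pair of orders on
automaton states occurs in the determinisation of Fogarty, Kupferman, Vardi,
and Wilke~\cite{FKVW13}. Choosing a representative of least measure is the
method of signatures and progress measures, which Emerson and Jutla~\cite{EJ91}
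and Klarlund~\cite{Klarlund92} used to obtain memoryless strategies.

The saving comes from using the two ideas together. A deterministic automaton
has to organise the runs of a B\"uchi automaton from the past alone, and it has
to be correct on every word. We start from a controller that already succeeds.
Its ranks order the automaton states for us, and we have only one implication
to prove: that finite ranks stay finite.

\end{document}
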